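# A Low-Communication Approach to Decomposable Convex Programming Problems with Many Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** A decomposition method for a problem with $n$ linking variables and $K$ blocks normally exchanges a full vector with every block at each iteration. We ask how much has to be exchanged in total. For a sum of $K$ Lipschitz convex functions on a bounded convex set, each known only to its own block, we give a randomized method that reaches accuracy $\varepsilon$ with high probability using
$$\tilde O(Kn^{7/5})+\sqrt K\,\mathrm{poly}(n,\log(K/\varepsilon))$$
bits, where $\tilde O$ hides powers of $\log(Kn/\varepsilon)$. When $K$ exceeds a fixed polynomial in $n$ and $\log(1/\varepsilon)$, this improves on the order $Kn^2$ of cutting plane methods, up to logarithmic factors. In the same range it improves on the order $Kn^{3/2}$ known for linear programs with a bounded, full-dimensional feasible set. The method screens the blocks with short sketches, and it keeps its trial points moving slowly by averaging centroids of random projective images of level sets. We do not show that the exponent $7/5$ is optimal.

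## 1. Introduction

Many large problems consist of $K$ blocks tied together by comparatively few variables $x\in R^n$. A typical form is
$$\begin{array}{ll}\text{minimize}& f(x)+\sum_{k=1}^K c_k^Ty_k\\ \text{subject to}& g_k(x)+A_k^Ty_k\le b_k,\quad k=1,\dots,K,\qquad x\in X.\end{array}\tag{1.1}$$
As in Benders' method [1], let $\phi_k(x)$ be the optimal value of the $k$th linear program for fixed $x$. This gives the master problem
$$\text{minimize}\ \ f(x)+\sum_{k=1}^K\phi_k(x)\quad\text{subject to}\ \ x\in X.\tag{1.2}$$

Wakahara, Fukushima and Ibaraki [18] smooth each $\phi_k$, pass (1.2) to a general-purpose code, and note that the blocks can be solved in parallel. In their experiments, on convex problems, the cost grew almost linearly in $K$ and hardly depended on the smoothing parameters. When the blocks sit on different processors, every iteration of such a scheme moves about $Kn$ numbers. This raises the question of how much a master and its blocks really need to exchange.

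We study the question in the *coordinator model*. The master knows $f$ and $X$, block $k$ knows $\phi_k$, and each block has a private channel to the master. The cost is the total number of bits sent. Local computation is not counted.

The subject goes back to Tsitsiklis and Luo [16], and was developed for many parties by Vempala, Wang and Woodruff [17] and by Ghadiri et al. [8]. In quoting known bounds we omit factors that depend on accuracy, bit length and conditioning.

- For general convex functions, a cutting plane method uses $Kn^2$ bits. The method of [6, 8] does better only when the blocks depend on few coordinates.
- For linear programs whose constraints are divided among the blocks, [8] obtains $Kn^{3/2}+n^2$. The first term comes from the $\sqrt n$ iterations of the interior point method of Lee and Sidford [13].
- Order $Kn$ is necessary already for linear regression [8].

To our knowledge, no bound below $n^{3/2}$ per block was known, even for linear programs with arbitrarily many blocks.

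We prove that $\tilde O(n^{7/5})$ bits per block suffice on average when the functions are convex and Lipschitz, $X$ is bounded and convex, and $K$ is large enough (Theorem 4.1). Thus a typical block exchanges the equivalent of $\tilde O(n^{2/5})$ vectors in the whole computation. The bound has an additive term of order $\sqrt K$ times a polynomial of high degree, so the improvement concerns very many blocks.

The exponent arises as follows. In suitable coordinates, the master can keep the total movement of its trial point down to $\tilde O(n)$ while the optimality gap shrinks by a constant factor. A block holding $T$ random vectors can detect a violation of size $T$ from only $T$ further numbers, provided the trial point is within about $T^{3/2}$ of a point it has received in full. A violation of size $T$ at one of $T$ trial points is absorbed by averaging. About $T+n/T^{3/2}$ full vectors are therefore needed, and $T=n^{2/5}$ is the best choice.

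Several ingredients come from earlier work.

- Adding violated blocks to a small working set is due to Clarkson [5]. Sums are sparsified by sampling in [10], and our use of levels follows [14].
- Our movement bound adapts the analysis of the Steiner point by Bubeck et al. [4]. The link between centroids and projective images was used by Klartag [12].
- Verifying the output of a sketch, so that the iterates do not depend on it, is a device from [3].
- The geometric estimates are those of Bizeul and Klartag [2] and E. Milman [15].

Section 2 sets up the decomposition. Section 3 constructs the trial points and bounds their movement. Section 4 describes the method and proves the main theorem, and Section 5 applies it to (1.1) and to linear programs. Section 6 concludes.

## 2. Formulation and Decomposition

We make the following assumption, which can be met by scaling whenever the domain is bounded and the functions are Lipschitz on a ball containing it.

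**(A)** $n\ge2$ and $0<\varepsilon\le1/2$. The set $X$ is a nonempty closed convex subset of the unit ball. The functions $f,\phi_1,\dots,\phi_K$ are convex and 1-Lipschitz on the unit ball.

Each party extends its function to a 1-Lipschitz convex function on $R^n$, and each block subtracts a constant so that $\phi_k(0)=0$. Put
$$\phi_0=f+2(K+1)\,\mathrm{dist}(\cdot,X),\qquad F=\sum_{k=0}^K\phi_k .$$
Then $F$ is $3(K+1)$-Lipschitz, and projecting $x$ onto $X$ lowers $F$ by at least $(K+1)\,\mathrm{dist}(x,X)$. So it suffices to minimize $F$ on $R^n$. Let $x^*\in X$ be a minimizer and $F^*=F(x^*)$.

Let $\lambda=\lceil C_0\log(Kn/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. We write poly for a quantity bounded by a fixed polynomial in $n$ and $\lambda$. An event is *likely* if it fails with probability at most $K\cdot\mathrm{poly}\cdot e^{-\lambda}$. Only poly many likely events will be used, so all of them hold with probability at least $1-\varepsilon$. Each lemma assumes the likely events that precede it.

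The letter $\xi$ denotes a fresh standard Gaussian vector. For a convex set $C$, let $h_C$ be its support function and
$$w(C,A)=\mathbb E\,h_{C-C}(A\xi).$$
We use two standard facts about Gaussian vectors.

- If $u$ is convex and $AA^T\preceq A'A'^T$, then $\mathbb Eu(A\xi)\le\mathbb Eu(A'\xi)$.
- If $u$ is 1-Lipschitz, then $u(\xi)$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$, and its mean and median differ by at most 1.

**Lemma 2.1** *Let $C$ be closed and convex with $\Pr(\xi\in C)\ge9/10$. Then $C$ contains the unit ball, and $\Pr(Z\xi\notin\lambda C)\le e^{-\lambda}$ whenever $\|Z\|\le1$.*

**Proof.** A halfspace of Gaussian measure at least $9/10$ contains the unit ball, and hence so does $C$. The gauge of $C$ is therefore 1-Lipschitz. Its median is at most 1, so its mean is at most 2. Now apply the two facts. □

Applied to a preimage, the lemma shows that if $x+A\xi\in C$ with probability at least $9/10$, then $x\in C$, and $x+A\xi/\lambda\in C$ with probability at least $1-e^{-\lambda}$.

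We also need the following known results. A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance.

**Proposition 2.1** *There is an absolute constant $\alpha\ge1$ such that every isotropic body $C\subset R^n$, with gauge $\gamma_C$, satisfies*
$$\mathbb E\gamma_C(\xi)=O(\log^\alpha n),\qquad w(C,I)=O(n\log^\alpha n).$$
*Moreover, $C$ contains the unit ball and lies in the ball of radius $n+1$.*

The first estimate is from [2]. The second is from [15]; for nonsymmetric $C$ it is applied to the $L_n$-centroid body, and it is used in this generality in [2]. The inclusions are from [11]. With $\beta=\lambda^\alpha$, the two expectations are at most $\beta$ and $\beta n$.

**Proposition 2.2** *Let a convex body be given by a weak membership oracle. Suppose it contains a known ball of radius $1/5$ and lies in the ball of radius $2R$ about the origin.*

(i) *A Lipschitz convex function given by approximate values can be minimized over it to accuracy $\delta$. The number of calls is polynomial in $n$ and in the logarithms of $R$, $1/\delta$ and the Lipschitz constant* [9].

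(ii) *The entries of its centroid and covariance can be estimated to within $\delta$, with failure probability $e^{-\lambda}$, by a number of calls polynomial in $n,R,1/\delta,\lambda$* [7].

Part (ii) follows from the volume algorithm of [7], applied to the body and to the regions under the graphs of $3R-u^Tx$ and $5R^2-(u^Tx)^2$ for unit vectors $u$.

We fix the parameters
$$L=64\lambda,\quad \sigma=10\lambda L\beta,\quad \Lambda=\lambda^4\beta^2,\quad R=2\Lambda n,\quad W=20\lambda^3R,\quad T=\lceil W^{2/5}\rceil .\tag{2.1}$$
Thus $W=\tilde O(n)$, $T=\tilde O(n^{2/5})$ and $T\ge\lambda^3$.

The method proceeds in *phases*. A phase starts from a *state* $(\bar x,S,D,U,G)$. Here $\bar x$ is a point with $O(\lambda)$ bits per coordinate, $S$ is an invertible matrix, $D$ is a convex body, and the following conditions hold.

(a) $U-G\le F^*$.

(b) $\Pr(F(\bar x+S\xi)\le U)\ge1-e^{-\lambda}$.

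(c) $\{F\le U\}\subset D$ and $w(S^{-1}D,I)\le\Lambda n$.

(d) $D$ is defined by $\|x\|\le7$ and by upper bounds on the models (2.4) of earlier phases. The point $x^*$ satisfies each such bound with slack at least $\varepsilon/256$.

By (a), (b) and Lemma 2.1, we have $F(\bar x)\le F^*+G$. So we may stop when $G\le\varepsilon$. An initial state is given by $\bar x=0$, $S=I/(\lambda\sqrt n)$, $U=F(0)+3(K+1)$, $G=6(K+1)$ and the ball $D$ of radius 7.

**Coordinates.** Within a phase, we write $x$ for the point $\bar x+Sx$, and norms refer to these coordinates unless stated otherwise. The blocks are told $\bar x$ but in general not $S$, so all messages are in the original coordinates. By (b), the unit ball lies in $\{F\le U\}$. By (c), $D$ has diameter at most $R$, because $\mathbb E|\xi^Tv|\ge\|v\|/2$.

**Residuals.** Each block takes a supporting affine function $a_k$ of $\phi_k$ at $0$ and sets
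$$r_k=\phi_k-a_k\ge0,\qquad r_k(0)=0 .$$
The master does the same for $k=0$. The blocks send their $a_k$ with $O(\lambda)$ bits per coefficient. The master then knows an affine function $\tilde a$ within $G/200$ of $a=\sum_ka_k$ on $D$.

Since $a\le U$ on the unit ball and $a(0)\ge U-G$, we have $\|\nabla a\|\le G$. Hence
$$U-a(x)\le2RG\qquad(x\in D).\tag{2.2}$$

Let $\tau=G/\sqrt K$ and $C_k=\{r_k\le\tau\}$, and let $\gamma_k$ be the gauge of $C_k$. Block $k$ can decide whether $\gamma_k(x)>t$ without knowing $S$, since this means $r_k(x/t)>\tau$.

Whenever a block reads or assembles a test point, enough digits are sent to keep the error below $\tau/8$ in the original norm. In that norm $r_k$ is 2-Lipschitz for $k\ge1$, so rounding changes $r_k$ by at most $\tau/4$ and $\gamma_k$ by at most $1/4$. Since $\|S\|\le7$, $G>\varepsilon$, and the coefficients used are likely bounded by poly, $O(\lambda)$ bits per number suffice.

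**The working set.** The master keeps a growing set $H$ of blocks, initially $\{0\}$. In the *initial test*, it sends $10\lambda$ Gaussian points to all blocks. Block $k$ joins $H$ if $r_k>\tau/2$ at one of them.

These points likely lie in $\{F\le U\}$, where $\sum_kr_k\le2RG$ by (2.2). So each point adds at most $8R\sqrt K$ blocks. A block with $\Pr(\xi\in C_k)<9/10$ escapes with probability at most $(9/10)^{10\lambda}\le e^{-\lambda}$. It is thus likely that Lemma 2.1 applies to $C_k$ for every $k\notin H$. In particular,
$$\gamma_k(x)\le\|x\|\qquad(k\notin H).$$

For these blocks we define the convex, $2\tau$-Lipschitz functions
$$\rho_k(x)=\min_u\{r_k(u)+2\tau\|x-u\|\}.$$
Clearly $0\le\rho_k\le r_k$ and $\rho_k(0)=0$.

**Lemma 2.2** *If $\gamma_k(x)\le1/2$, then $\rho_k(x)=r_k(x)$. If $\gamma_k(x)\ge2$, then $\rho_k(x)\ge\tau$.*

**Proof.** In the first case, $0\le r_k\le\tau$ on the ball of radius $1/2$ about $x$. So the subgradients of $r_k$ at $x$ have norm at most $2\tau$, and $u=x$ attains the minimum. In the second case, every $u$ satisfies either $r_k(u)>\tau$ or $\|x-u\|\ge\gamma_k(x)-\gamma_k(u)\ge1$. □

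**Models.** Put
$$\Phi_H=\sum_{k\notin H}\rho_k,\qquad F_H=a+\sum_{k\in H}r_k+\Phi_H\le F.\tag{2.3}$$
To approximate $F_H$, the master places each $k\notin H$ in a sample $Q$ independently with probability $p=\min\{1,10^6n\lambda R^2/\sqrt K\}$. It is likely that $|Q|\le\sqrt K\,\mathrm{poly}$. With $\delta=1/(200R)$, define the convex *model*
$$m=\tilde a+\sum_{k\in H}r_k+\frac{1-\delta}{p}\sum_{k\in Q}\rho_k-\frac G{100}.\tag{2.4}$$

**Lemma 2.3** *It is likely that $m\le F_H$ on $D$, and that every $x\in D$ with $m(x)\le U$ satisfies*
$$F_H(x)\le m(x)+G/20,\qquad |\{k\notin H:\gamma_k(x)\ge2\}|\le3R\sqrt K .$$

**Proof.** Let $\tilde\Phi=p^{-1}\sum_{k\in Q}\rho_k$ and $\Delta=G/200$. We claim that, likely,
$$|\tilde\Phi-\Phi_H|\le\delta\Phi_H+\Delta\quad\text{on }D.\tag{2.5}$$
This is trivial if $p=1$. Otherwise, at a fixed point, $\tilde\Phi$ is a sum of independent terms in $[0,b]$, where $b=2\tau R/p$. By Bernstein's inequality, a deviation exceeding $\delta\Phi_H+\Delta/2$ has probability at most
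$$2\exp(-\delta\Delta/(6b))\le2e^{-2n\lambda}.$$
Both functions are $2GK$-Lipschitz, and $D$ has a $1/(10^4K)$-net with at most $e^{n\lambda}$ points. A union bound over the net proves (2.5).

It follows from (2.5) that
$$F_H-2\delta\Phi_H-4\Delta\le m\le F_H\quad\text{on }D.$$
If $m(x)\le U$, then (2.2) gives $(1-2\delta)\Phi_H(x)\le2RG+4\Delta$, so $\Phi_H(x)\le3RG$. Therefore $F_H(x)-m(x)\le10\Delta$. The count follows from Lemma 2.2. □

The master evaluates a model by consulting only the blocks in $H\cup Q$. Those in $Q$ also receive a sufficiently accurate copy of $S$. Rounding $S$ is harmless, since the minimum defining $\rho_k(x)$ may be restricted to $\|x-u\|\le\|x\|$. An evaluation to poly digits thus costs poly bits per block consulted.

## 3. Movement Bounds

We now define an *update*, which turns the current working set into a trial point $x$ and a matrix $Z$.

The master draws a new model, and lets $\psi$ be the maximum of all models drawn in this phase. Thus $\psi\le F$ on $D$, and $\psi$ can only increase during the phase. It then finds $x^\circ\in D$ that minimizes $\psi$ to within $G/20$. A point slightly outside $D$ can be moved inside by shrinking it towards the origin.

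If $\psi(x^\circ)>U-3G/4$, then $F^*\ge U-4G/5$. In this case the phase *ends early*: we replace $G$ by $255G/256$ and keep the rest of the state.

Otherwise, put
$$B=\{x\in D:\psi(x)\le U-G/2\},\qquad B^+=\{x\in D:\psi(x)\le U\}.$$
The set $B^+$ contains the unit ball, and convexity gives
$$\tfrac23x^\circ+\tfrac13B^+\subset B.\tag{3.1}$$
The point $x^*$ satisfies the inequalities defining $D$ with slack $\Omega(\varepsilon)$. The point $0.9x^\circ+0.1x^*$ does the same for $B$. Approximate values of the models therefore give weak membership oracles for both sets, as Proposition 2.2 requires.

Let $\kappa=1/(20\lambda R)$, and consider the projective map
$$P_\xi(x)=\frac{x}{\omega(x)},\qquad\omega(x)=1-\kappa\,\xi^Tx .$$
For the analysis, we introduce the cutoff
$$\chi(\xi)=\min\{1,\ \max\{0,\ 2-h_{D-D}(\xi)/(\lambda R)\}\}.$$
The function $h_{D-D}$ is $R$-Lipschitz and has mean at most $R/2$. Hence $\chi$ is 1-Lipschitz and $\Pr(\chi<1)\le e^{-\lambda^2/3}$. On the support of $\chi$, we have $0.9\le\omega\le1.1$ throughout $D$.

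**Lemma 3.1** *For $\xi$ in the support of $\chi$, the set $P_\xi B$ is convex and lies in the ball of radius $1.2R$. Moreover,*
$$\tfrac34P_\xi x^\circ+\tfrac15B^+\subset P_\xi B,\qquad 0.8\,P_\xi B\subset\{x\in D:\psi(x)\le U-G/3\}.\tag{3.2}$$

**Proof.** The map $P=P_\xi$ takes segments in $D$ to segments, and $\|Px\|\le\|x\|/0.9$. For $z\in B^+$,
$$P(\tfrac23x^\circ+\tfrac13z)=(1-t)Px^\circ+tPz,\qquad t=\frac{\omega(z)}{2\omega(x^\circ)+\omega(z)}\ge\frac14 .$$
By (3.1) and convexity, $PB$ contains $\frac34Px^\circ+\frac14PB^+$. The set $PB^+$ is convex and contains the origin, so it contains $B^+/1.1$. This proves the first inclusion.

For $z\in B$, we have $0.8Pz=tz$ with $2/3\le t\le1$. Since $\psi(0)\le U$, the second inclusion follows. □

Let $c_B(\xi)$ be the centroid of $P_\xi B$, and define
$$s(B)=\mathbb E[\chi(\xi)\,c_B(\xi)].$$

**Lemma 3.2** *Let $B_1\supset B_2\supset\cdots$ be the sets $B$ arising in one phase. There are numbers $d_t\ge0$ with $\sum_td_t\le W$ and $\|s(B_t)-s(B_{t+1})\|\le d_t+1$.*

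**Proof.** The Jacobian of $P_\xi$ is $\omega^{-(n+1)}$. Hence
$$V_t(\xi)=\log\mathrm{vol}(P_\xi B_t)=\log\int_{B_t}\omega^{-(n+1)}\,dx$$
satisfies $\nabla V_t=(n+1)\kappa\,c_{B_t}$.

On the support of $\chi$, the sequence $V_t$ is nonincreasing. By Lemma 3.1 it stays in an interval of length $n\log(6R)\le n\lambda$. Put $v=V_t-V_{t+1}\in[0,n\lambda]$. For a unit vector $u$, Gaussian integration by parts gives
$$\begin{aligned}(n+1)\kappa\,u^T\big(s(B_t)-s(B_{t+1})\big)&=\mathbb E\big[v\,(\chi\,u^T\xi-u^T\nabla\chi)\big]\\&\le\lambda\,\mathbb E[\chi v]+2n\lambda e^{-\lambda^2/3}.\end{aligned}$$
The last term accounts for the events $u^T\xi>\lambda$ and $\chi<1$. After division by $(n+1)\kappa$, it is at most 1.

Take $d_t=\lambda\,\mathbb E[\chi v]/((n+1)\kappa)$. These numbers telescope to at most $\lambda^2/\kappa=W$. □

The master completes the update as follows. It draws $N=100n\lambda R^2$ Gaussian vectors $\xi_i$, all of which likely have $\chi(\xi_i)=1$. Let $c_i$ and $\Sigma_i$ be the centroid and covariance of $P_{\xi_i}B$. By Proposition 2.2, the master likely obtains estimates with
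$$\|\hat c_i-c_i\|\le\tfrac12,\qquad\|\Sigma_i^{-1/2}(\hat c_i-c_i)\|\le\tfrac12,\qquad\tfrac12\Sigma_i\preceq\hat\Sigma_i\preceq2\Sigma_i .\tag{3.3}$$
Entrywise accuracy $1/\mathrm{poly}$ suffices here, since Lemma 3.1 and Proposition 2.1 give $\Sigma_i^{1/2}\succeq I/(5(n+1))$.

Let $\Pi_i$ be the orthogonal projector onto the eigenspaces of $\hat\Sigma_i$ with eigenvalues at least $\sigma^2$. The output of the update is
$$x=\frac{0.8}{N}\sum_i\hat c_i,\qquad Z=\frac1N\sum_i\Pi_i .$$
Note that $0\preceq Z\preceq I$. The matrix $Z$ records the directions in which $S$ can be enlarged.

**Lemma 3.3** *It is likely that the updates have the following properties.*

(i) *Successive trial points differ by at most $d_t+3$.*

(ii) *The point $x$ lies in $\{z\in D:\psi(z)\le U-G/3\}$. With probability at least $1-Ne^{-\lambda}$ over $\xi$, so does $x+\lambda LZ\xi$.*

(iii) $w(B^+,I-Z)\le8\sigma\beta n$.

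**Proof.** Hoeffding's inequality, applied to each coordinate, shows that $N^{-1}\sum_ic_i$ is likely within $1/2$ of $s(B)$. Thus $\|x-0.8s(B)\|\le1$, and (i) follows from Lemma 3.2.

Let $\gamma$ be the gauge of $P_{\xi_i}B-c_i$. By Proposition 2.1, the function $u\mapsto\gamma(\Sigma_i^{1/2}u)$ is 1-Lipschitz with Gaussian mean at most $\beta$. Also $\sigma^2\Pi_i\preceq2\Sigma_i$. So, with probability at least $1-e^{-\lambda}$,
$$\gamma(\sigma\Pi_i\xi)\le\sqrt2(\beta+\lambda)\le3\beta .$$
Since $\gamma(\hat c_i-c_i)\le1/2$, both $\hat c_i$ and $\hat c_i+\sigma\Pi_i\xi/(8\beta)$ then lie in $P_{\xi_i}B$. Multiplying by $0.8$, averaging over $i$ and using (3.2) proves (ii).

Finally, $I-\Pi_i\preceq2\sigma^2\Sigma_i^{-1}$. Hence (3.2) and Proposition 2.1 give
$$w(B^+,I-\Pi_i)\le5\sqrt2\,\sigma\,w(P_{\xi_i}B,\Sigma_i^{-1/2})\le8\sigma\beta n .$$
As $w$ is convex in its matrix argument, (iii) follows. □

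## 4. The Method and Its Cost

Unless an update ends it early, a phase consists of the following steps. To *broadcast* is to send separately to every block.

**Step 0.** Broadcast $\bar x$, collect the functions $a_k$, perform the initial test, and update. Broadcast $T$ independent Gaussian vectors $\zeta_1,\dots,\zeta_T$ and the reference point $x^{\rm ref}:=x$. Set $j:=1$.

**Step 1 (screening).**

1. If $\|x-x^{\rm ref}\|>T^{3/2}/(12\lambda)$, set $x^{\rm ref}:=x$ and broadcast it.
2. Broadcast the $T$ numbers $q_i=\zeta_i^T(x-x^{\rm ref})/T$.
3. Each block $k\notin H$ forms $\hat x=x^{\rm ref}+\sum_iq_i\zeta_i$, and signals if $\gamma_k(\hat x)>T/2$.
4. A block that signals receives the rounded trial point $\tilde x$, and joins $H$ if $\gamma_k(\tilde x)>T$.
5. Update. If this moves $x$ by more than $T$, repeat Step 1.

**Step 2 (full test).** Record $(x_j,Z_j,H_j):=(x,Z,H)$. Broadcast $10\lambda$ independent points distributed as $x+\lambda LZ\xi$. Block $k$ joins $H$ if $\gamma_k>3$ at one of them. If $j<T$, update, increase $j$ by one, and return to Step 1.

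**Step 3.** Let $\bar Z=T^{-1}\sum_jZ_j$. The new point $\bar x'$ is $(32T)^{-1}\sum_jx_j$, rounded in the original coordinates with error at most $G/(768(K+1))$. The rest of the new state is
$$S'=\frac{S(I+L\bar Z)}{32\lambda},\qquad D'=B^+,\qquad U'=U-\frac G{256},\qquad G'=\frac{255}{256}G .$$

The vectors $\zeta_i$ are reused throughout the phase, so we must make sure that the trial points do not depend on them. Call the *ideal run* the run in which Step 1 adds exactly those $k\notin H$ with $\gamma_k(\tilde x)>T$, whether or not they signal. The ideal run is independent of the $\zeta_i$.

**Lemma 4.1** *The ideal run has at most $2T+2W/T$ updates and at most $1+36\lambda T$ reference points.*

**Proof.** By Lemma 3.3(i), each repetition of Step 1 has $d_t>T-3\ge T/2$. So there are at most $2W/T$ repetitions, and at most $2T$ other updates.

The total movement of $x$ is therefore at most $W+3(2T+2W/T)\le3W$. Successive reference points are more than $T^{3/2}/(12\lambda)$ apart, and $W\le T^{5/2}$. □

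**Lemma 4.2** *It is likely that the actual run agrees with the ideal run, and that at most $3R\sqrt K$ blocks signal at each screening.*

**Proof.** Condition on the ideal run, and fix a screening and a block $k\notin H$. Write $x-x^{\rm ref}=\ell u$ with $\ell\ge0$ and $\|u\|=1$, and let $t=(\zeta_i^Tu)_{i\le T}$. Apart from rounding, $\hat x-x$ is distributed as
$$\ell\left[\Big(\frac{\|t\|^2}{T}-1\Big)u+\frac{\|t\|}{T}(I-uu^T)\xi\right],$$
with $\xi$ independent of $t$.

The chi-square tail bound gives $|\,\|t\|^2/T-1|\le\lambda/\sqrt T\le1$, except with probability $2e^{-\lambda^2/8}$. By Lemma 2.1, except with probability $O(e^{-\lambda})$,
$$\gamma_k(\pm(\hat x-x))\le3\lambda\ell/\sqrt T\le T/4 .$$
So it is likely that this holds for all blocks and all screenings.

Then every block with $\gamma_k(\tilde x)>T$ signals, and the two runs agree by induction. A block that signals has $\gamma_k(x)\ge T/4-1\ge2$. The count follows from Lemmas 2.3 and 3.3(ii). □

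A block that joins $H$ in Step 2 has $\gamma_k\ge2$ at one of the unrounded test points. By the same two lemmas, it is likely that each test point adds at most $3R\sqrt K$ blocks. Hence, throughout the phase,
$$|H|\le\sqrt K\,\mathrm{poly}.\tag{4.1}$$

Arguing as for the initial test, it is also likely that every block passing the $j$th full test has $\Pr(\gamma_k(x_j+\lambda LZ_j\xi)\le4)\ge9/10$. By Lemma 2.1, such a block satisfies
$$\Pr(\gamma_k(x_j+LZ_j\xi)\le4)\ge1-e^{-\lambda}.\tag{4.2}$$

**Lemma 4.3** *Step 3 produces a state.*

**Proof.** Condition (a) holds because $U'-G'=U-G$.

*Condition (b).* Put
$$z_j=x_j+LZ_j\xi,\qquad z=\frac1{32}\Big(\xi+\frac1T\sum_{j=1}^Tz_j\Big).$$
With probability at least $9/10$ over $\xi$, all of the following hold.

- $F(\xi)\le U$, by (b) for the old state.
- $F_{H_j}(z_j)\le U-G/3+G/20\le U-G/4$ for all $j$, by Lemmas 3.3(ii) and 2.3.
- $\gamma_k(z_j)\le4$ whenever block $k$ passed the $j$th full test, by (4.2).
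- $\gamma_k(Z_j\xi)\le\lambda$ whenever $k\notin H_j$, by Lemma 2.1.

Fix such a $\xi$ and a block $k$, and let $J=\{j:k\notin H_j\}$. We claim that
$$r_k(z)\le\frac1{32}r_k(\xi)+\frac1{32T}\Big(\sum_{j\in J}\rho_k(z_j)+\sum_{j\notin J}r_k(z_j)\Big).\tag{4.3}$$
If $J$ is empty, this follows from convexity and $r_k(0)=0$.

Otherwise, block $k$ passed the full test for every $j\in J$ except possibly the last. For that last index, the block survived the preceding screening, after which $x$ moved by at most $T$. So $\gamma_k(x_j)\le2T+1$, and $\gamma_k(z_j)\le2T+1+\lambda L\le4T$. Consequently
$$v=\frac1{32T}\sum_{j\in J}z_j\quad\text{satisfies}\quad\gamma_k(v)\le\frac{4T+4T}{32T}=\frac14 .$$
Lemma 2.2 now gives
$$r_k(z)\le\tfrac12r_k(2v)+\tfrac12r_k(2(z-v))=\tfrac12\rho_k(2v)+\tfrac12r_k(2(z-v)).$$
The points $2v$ and $2(z-v)$ are nonnegative combinations of $\xi$ and the $z_j$, each with total weight less than one. Both functions are convex and vanish at the origin, so (4.3) follows.

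Summing (4.3) over $k$ and adding $a(z)$, we obtain
$$F(z)\le\frac{15}{16}F(0)+\frac1{32}F(\xi)+\frac1{32T}\sum_jF_{H_j}(z_j)\le U-\frac G{128}.$$
The Gaussian part of $z$ is $(I+L\bar Z)\xi/32$. By Lemma 2.1, dividing it by $\lambda$ raises the probability of this inequality to at least $1-e^{-\lambda}$. Rounding $\bar x'$ changes $F$ by at most $G/256$. This proves (b).

*Condition (c).* Since $\psi\le F$ on $D$, we have $\{F\le U'\}\subset D'$. For $0\le t\le1$,
$$(1+Lt)^{-1}\le1-t+1/L .$$
Apply this to the eigenvalues of $\bar Z$. The set $D'$ is contained in $D$ and in every $B^+$ of the phase, so Lemma 3.3(iii) yields
$$w\big(D',(I+L\bar Z)^{-1}\big)\le w(D',I-\bar Z)+\frac{w(D',I)}L\le8\sigma\beta n+\frac{\Lambda n}L .$$
The width in the new coordinates is $32\lambda$ times the left side. By (2.1), it is at most
$$163840\,\lambda^3\beta^2n+\Lambda n/2\le\Lambda n .$$

*Condition (d).* Each new bound holds at $x^*$ with slack at least $G/256$, because $\psi(x^*)\le F^*\le U'$. □

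We can now prove the main result.

**Theorem 4.1** *Under assumption* (A), *there is a randomized method in the coordinator model that exchanges at most*
$$Kn^{7/5}\log^{O(1)}(Kn/\varepsilon)+\sqrt K\,\big(n\log(Kn/\varepsilon)\big)^{O(1)}\tag{4.4}$$
*bits. With probability at least $1-\varepsilon$, the master obtains a point of $X$ whose objective value in* (1.2) *is within $\varepsilon$ of the optimum.*

**Proof.** Every phase produces a state and multiplies $G$ by $255/256$, whether or not it ends early. After $O(\lambda)$ phases we have $G\le\varepsilon$, and the master returns the projection of $\bar x$ onto $X$.

Consider first the messages that involve all blocks. By Lemma 4.1, in one phase each block exchanges $O(\lambda T)$ vectors. It also exchanges $O(T(T+W/T))=O(W)$ further numbers and signals. Each number has $O(\lambda)$ bits, so the total is $\tilde O(n^{7/5})$ bits per block.

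The remaining messages concern blocks that signal or that occur in a model. By Lemma 4.2, (4.1) and the bound on $|Q|$, there are $\sqrt K\,\mathrm{poly}$ such blocks over all phases. There are poly many updates, and by Proposition 2.2 each needs poly many evaluations of the models. This gives the second term of (4.4).

These conclusions hold when all the likely events do. The master stops if the budget (4.4) would be exceeded, so the bound on the number of bits always holds. □

Since $\sqrt K\,P\le K+P^2$, the bound (4.4) is also $\tilde O(Kn^{7/5})+\mathrm{poly}(n,\log(K/\varepsilon))$.

## 5. Structured Problems

We return to (1.1), and suppose that $f$ and the components of the $g_k$ are convex. Then each $\phi_k$ is convex. Suppose also that $X$ is nonempty, closed and convex, and lies in a known ball of radius $R_0$ on which $f$ and the $\phi_k$ are finite and $L_0$-Lipschitz. After scaling, Theorem 4.1 applies with $\varepsilon/(L_0R_0)$ in place of $\varepsilon$. The sizes of the blocks do not enter (4.4).

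The regularized value functions of [18] are
$$\hat\phi_k(x)=\min_{y,z}\Big\{c_k^Ty+\frac\nu2\|y\|^2+\frac M2\|z\|^2\ :\ A_k^Ty-z\le b_k-g_k(x)\Big\},$$
with parameters $\nu,M>0$. They are convex and always finite. For smooth $g_k$, the gradient is $\nabla g_k(x)\,Mz$, where $z$ is optimal [18].

Comparing the optimum with the feasible point $y=0$, $z=g_k(x)-b_k$ gives
$$M\|z\|\le M\|g_k(x)-b_k\|+\|c_k\|\sqrt{M/\nu}.$$
So the Lipschitz constants on a bounded ball are polynomial in $M$ and $1/\nu$. The regularized convex master problem can therefore be solved within the bound (4.4), with the smoothing parameters and the size of the data entering only through the logarithms.

The theorem also covers problems whose constraints are divided among the blocks.

**Corollary 5.1** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Let block $k$ hold a closed convex set $X_k$, and let the master hold $c$ with $\|c\|\le1$. Suppose that the set*
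$$\Omega=\{x:\|x\|\le1\}\cap X_1\cap\dots\cap X_K$$
*contains a ball of known radius $\varrho$, whose center may be unknown. Then, with probability at least $1-\varepsilon$, the master can find $x\in\Omega$ with $c^Tx\le\min_{\Omega}c^Tx+\varepsilon$. The number of bits is bounded by* (4.4) *with $\varepsilon\varrho$ in place of $\varepsilon$.*

**Proof.** Let $s=\varepsilon\varrho/4$, and let $X_k'$ be the set of centers of balls of radius $s$ contained in $X_k$. Move an optimal point a fraction $s/\varrho$ of the way to the center of the inner ball. The resulting point $x'$ lies in the unit ball and in every $X_k'$, and it is $\varepsilon/2$-optimal.

Apply Theorem 4.1 on the unit ball with $f=(s/4)c^Tx$, $\phi_k=\mathrm{dist}(\cdot,X_k')$ and accuracy $s\varepsilon/8$. Its output satisfies
$$\frac s4c^Tx+\sum_k\mathrm{dist}(x,X_k')\le\frac s4c^Tx'+\frac{s\varepsilon}8 .$$
Hence $c^Tx\le c^Tx'+\varepsilon/2$. Each distance is less than $s$, so $x\in X_k$ for all $k$. □

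When the $X_k$ are polyhedra, this is a linear program, and the bound does not depend on how many inequalities each block holds.

## 6. Conclusion

For Lipschitz convex problems on a bounded domain with sufficiently many blocks, a master needs to exchange only $\tilde O(n^{2/5})$ vectors per block, on average, to reach high accuracy. This is fewer than the $\sqrt n$ vectors used by the distributed interior point method for linear programs. The saving comes from combining a slowly moving trial point with sketches that can be reused for a whole phase.

The result is theoretical. Its constants and its additive polynomial are large, we report no computations, and nonconvex instances of (1.1) are not covered. Two questions remain open: where the true exponent lies between $1$ and $7/5$, and whether the additive term can be reduced to $\tilde O(n^2)$.
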